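# THE MASS LOST BY THE MONOTONE DENSITY NPMLE AT THE END OF FOLLOW-UP

Claude

*Autonomous unpublished manuscript*

Huang and Zhang showed that the nonparametric maximum likelihood estimator (NPMLE) of a concave distribution function $F$ from right-censored data never exceeds the least concave majorant of the product-limit estimator. We ask how much mass it loses when follow-up ends at a time $\tau$ with $F(\tau)<1$. For every such censoring distribution we give a uniform rate on $[0,\tau]$, which is attained if the density is constant near $\tau$. Uniform root-$n$ consistency holds for all such $F$ if and only if the inverse censoring weight lies in the Lorentz space $L_{2,1}$, whereas $L_2$ suffices for the product-limit estimator. Under uniform censoring, for a density with a continuous negative derivative near $\tau$, the product-limit estimator and its majorant have uniform error of order $(\log n/n)^{1/2}$. The error of the NPMLE is then asymptotic to an explicit multiple of $n^{-1/2}\log n$, and we find its limit distribution at $\tau$.

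*AMS subject classifications.* 62G05, 62G20, 62N02.

*Key words and phrases.* Censored data, monotone density, least concave majorant, product-limit estimator, Marshall's lemma, Lorentz space.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent lifetimes with a concave distribution function $F$ on $(0,\infty)$ and left-continuous density $f$. They are censored by independent variables $Y_i$ with an arbitrary distribution function $G$ on $(0,\infty)$, so that we see $T_i=\min(X_i,Y_i)$ and $\delta_i=I\{X_i\le Y_i\}$. Three estimators of $F$ are available: the product-limit estimator $F_n^*$, its least concave majorant (LCM) $MF_n^*$, and the NPMLE $F_n$ under the concavity constraint, studied by Laslett (1982) and Denby and Vardi (1986).

Huang and Zhang (1994) proved that $F_n\le MF_n^*$, and gave a sample of size two in which the NPMLE has strictly smaller total mass. In their simulation, with exponential lifetimes and exponential censoring, the NPMLE had the smaller uniform error. This raises a question. How much mass does the NPMLE lose, and can the loss outweigh the sampling error?

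Existing theory suggests that it cannot. Without censoring $F_n=MF_n^*$, and by the lemma of Marshall (1970) the constraint never increases the uniform error. With censoring, Huang and Zhang (1994) and Huang and Wellner (1995) found the same limit law for the two density estimators at regular interior points. The distance between $MF_n^*$ and $F_n^*$ is treated by Durot and Lopuhaä (2014) and Lopuhaä and Musta (2018), on intervals where a positive fraction of the sample remains at risk. For $F_n^*$ the theory extends to the end of follow-up: see Gill (1983), Wang (1987), Ying (1989) and Chen and Lo (1997). We know of no corresponding rate for $F_n$.

We show that the loss can dominate. It does so under uniform censoring, the usual model for staggered entry into a study with a fixed closing date. There, imposing a correct shape constraint by maximum likelihood makes the rate of convergence worse.

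The cause is a boundary effect. Pointwise effects of this kind were described by Woodroofe and Sun (1993) and Kulikov and Lopuhaä (2006) for uncensored data, and by Yuen and Musta (2024) for the slope of $MF_n^*$ when $G$ has an atom at its endpoint. When the risk set empties gradually, the effect can accumulate over many scales. To sum it we use the description of the concave majorant of Brownian motion due to Groeneboom (1983). Central limit theorems with logarithmic norming for such majorants go back to that paper and to Groeneboom and Pyke (1983).

We write $\bar F=1-F$, and similarly for other distribution functions. Integrals $\int_a^b$ are over $(a,b]$, and $H(a,b]=H(b)-H(a)$.

## 2. Main results

Put $\tau=\sup\{t:G(t)<1\}$, and let $\|\cdot\|$ be the supremum norm on $[0,\tau]$. All our results assume
$$F(\tau)<1. \tag{2.1}$$
Then $\tau<\infty$ and $f(\tau)>0$. The case $F(\tau)=1$, which includes the simulation mentioned above, is not treated.

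The NPMLE maximizes $\sum\{\delta_i\log f(T_i)+(1-\delta_i)\log\bar F(T_i)\}$ over concave subdistribution functions. Its density $f_n$ is a left-continuous step function. Its jumps, or *knots*, $s_1<\dots<s_m$ are uncensored observations, and $s_m$ is the largest uncensored observation [Huang and Zhang (1994), Section 2]. We put $s_0=0$, call the intervals $(s_{k-1},s_k]$ *blocks*, and take $f_n=0$ beyond $s_m$. This last choice is forced when the largest observation is censored, an event whose probability tends to one under (2.1).

Define
$$R(t)=P\{T>t,\delta=1\}=\int_t^\tau\bar G\,dF,\qquad \varepsilon_n(t)=\min\{1,(nR(t))^{-1/2}\},$$
and
$$r_n=\int_0^\tau\varepsilon_n\,dF,\qquad r_n^0=\int_{I_n}\varepsilon_n\,dF,\qquad I_n=\{t\in(0,\tau]:nR(t)(f(t)-f(\tau))^2\le1\}.$$
Informally, $I_n$ is the final interval on which the data cannot distinguish $f$ from a constant.

**THEOREM 1.** *Under (2.1), $\|F_n-F\|=O_p(r_n)$, and for some $c>0$,*
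$$\liminf_{n\to\infty}P\{\|F_n-F\|\ge c\,r_n^0\}>0.$$
*If $f$ is constant on a left neighborhood of $\tau$, then $r_n^0$ may be replaced by $r_n$.*

Let $W=\delta/\bar G(T)$ be the inverse censoring weight, with $W=0$ if $\delta=0$, and let $p(y)=P\{W>y\}$. Since $dF=-dR/\bar G$, Fubini's theorem gives, for $h\ge0$,
$$\int_0^\tau h(R)\,dF=\int_0^\infty\!\int_0^{p(y)}h(x)\,dx\,dy. \tag{2.2}$$
In particular, $\sqrt n\,r_n$ increases to $2\int_0^\infty\sqrt{p(y)}\,dy$. Thus $r_n=O(n^{-1/2})$ exactly when
$$\int_0^\infty\sqrt{P\{W>y\}}\,dy<\infty,\quad\text{equivalently}\quad\int_0^\tau\Big(\int_t^\tau\bar G(s)\,ds\Big)^{-1/2}dt<\infty. \tag{2.3}$$
The two forms agree because $f$ is bounded above and below near $\tau$. The first says that $W\in L_{2,1}$, a condition familiar from the Wasserstein distance between empirical and true distributions [del Barrio, Giné and Matrán (1999)].

Condition (2.3) is strictly stronger than
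$$EW^2=\int_0^\tau dF/\bar G<\infty. \tag{2.4}$$
Under (2.4), $\sqrt n(F_n^*-F)$ converges weakly on $[0,\tau]$ to a centered Gaussian process [Gill (1983), Ying (1989)]. Also $\|MF_n^*-F\|\le\|F_n^*-F\|$, by Marshall's lemma applied to $F(\cdot\wedge\tau)$.

**THEOREM 2.** *Fix $G$ with $\tau<\infty$.*

(i) *We have $\|F_n-F\|=O_p(n^{-1/2})$ for every concave $F$ satisfying (2.1) if and only if (2.3) holds.*

(ii) *If (2.1) and (2.3) hold and $F$ is strictly concave on $[0,\tau]$, then $\|F_n-F_n^*\|=o_p(n^{-1/2})$. Hence the two estimators have the same Gaussian limit on $[0,\tau]$.*

**EXAMPLE 1.** Let $F$ be exponential, and let $\bar G(\tau-u)\asymp u\log^\gamma(1/u)$ as $u\downarrow0$, with $0\le\gamma<2$. Then $R(\tau-u)\asymp u^2\log^\gamma(1/u)$, and $I_n$ contains $[\tau-n^{-1/3},\tau]$ for large $n$. Therefore
$$r_n\asymp r_n^0\asymp n^{-1/2}(\log n)^{1-\gamma/2}.$$
For $1<\gamma<2$, condition (2.4) holds. So $F_n^*$ and $MF_n^*$ are uniformly root-$n$ consistent, and $F_n$ is not.

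We next give exact asymptotics under the condition
$$\bar G(\tau-u)=gu+O(u^2)\quad\text{as }u\downarrow0,\qquad g>0, \tag{2.5}$$
which covers uniform censoring. Put $V=f(\tau)/g$ and
$$\sigma^2=\frac89+\frac{16\log2-10-4\mathcal G}{3\pi}=0.6158\ldots,$$
where $\mathcal G=0.9159\ldots$ is Catalan's constant.

**THEOREM 3.** *Assume (2.1) and (2.5), and let $f$ have a continuous, strictly negative derivative on $[t_0,\tau]$ for some $0<t_0<\tau$. Then*
$$\sqrt{\frac n{\log n}}\left\{F_n(\tau)-F(\tau)+\frac13\sqrt{\frac V\pi}\,\frac{\log n}{\sqrt n}\right\}\to_{\mathcal D}N\Big(0,\frac{1+\sigma^2}4V\Big) \tag{2.6}$$
*and*
$$\frac{\sqrt n}{\log n}\|F_n-F\|\to_p\frac13\sqrt{\frac V\pi}. \tag{2.7}$$
*In contrast, $\|MF_n^*-F\|\le\|F_n^*-F\|=O_p(\sqrt{\log n/n})$, and*
$$\sqrt{n/\log n}\,\{F_n^*(\tau)-F(\tau)\}\to_{\mathcal D}N(0,V/2).$$

**REMARK.** Here $F(\tau)-F(s_m)=O_p(n^{-1/2})$. So (2.7) also holds for the supremum over $[0,s_m]$, the loss used by Huang and Zhang. An interval around $F_n(\tau)$ whose length has the order appropriate for $F_n^*(\tau)$ has coverage tending to zero. The divergence is slow: the centering term in (2.6) is about $0.27\sqrt{\log n}$ asymptotic standard deviations of $F_n^*(\tau)$.

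The majorant is not always the better estimator. It can carry the noise near $\tau$ into the interior, which the NPMLE does not do.

**PROPOSITION 1.** *Assume (2.1) and (2.5), and let $F$ be linear on $[0,\tau]$. For fixed $0<t<\tau$ we have $F_n(t)-F(t)=O_p(n^{-1/2})$, while*
$$\sqrt{n/\log n}\,\{MF_n^*(t)-F(t)\}\to_{\mathcal D}(t/\tau)\,|N(0,V/2)|.$$

Section 3 bounds the gap in the self-consistency equation of the NPMLE. Theorems 1 and 2 are proved in Section 4, and Theorem 3 and Proposition 1 in Section 5. Two auxiliary limit theorems are proved in the Appendix.

## 3. The gap in the self-consistency equation

Let $H_j(t)=P\{T\le t,\delta=j\}$ and $H=H_0+H_1$, with empirical versions $H_{jn}$ and $H_n$. Put $\lambda=f/\bar F$, so that $dH_1=\bar H\lambda\,dt=-dR$. In the filtration $\mathcal F_t$ of the data observed up to time $t$,
$$Z_n(t)=H_{1n}(t)-\int_0^t\bar H_n\lambda\,ds$$
is a martingale with predictable variation $n^{-1}\int_0^t\bar H_n\lambda\,ds$.

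Let $\omega[a,b]$ be the oscillation of $Z_n$ on $[a,b]$, and let $\Omega(x)$ be its oscillation on $\{t\le\tau:R(t)\le x\}$. Define the nondecreasing function
$$\Gamma(x)=\sup_{y>0}\min(1,x/y)\,\Omega(y).$$
Doob's inequality gives $E\Omega(x)\le4\sqrt{x/n}$, so
$$E\Gamma(x)\le\sum_{j\ge0}2^{-j}E\Omega(2^{j+1}x)\le20\sqrt{x/n}. \tag{3.1}$$

For $A>1$, let $E_n$ be the event on which the following hold:

(a) The largest observation $T_{(n)}$ is censored, some observation is uncensored, and $\bar F_n^*(s_m)\ge\bar F(\tau)/2$.

(b) $A^{-1}\le\bar H_n(t)/\bar H(t)\le A$ for $t<T_{(n)}$.

(c) $H_{1n}(t,\tau]\le AR(t)$ for all $t$. In particular, $R(s_m)\ge1/(An)$.

The largest observation is uncensored with probability at most $\int_0^\tau nH^{n-1}\bar H\lambda\,dt$, which tends to zero by dominated convergence. Wang (1987) showed that $\sup_{t\le T_{(n)}}|F_n^*-F|\to_p0$. So (a) has probability tending to one. Statements (b) and (c) are the in-probability linear bounds for the uniform empirical distribution [Shorack and Wellner (1986), Chapter 10]. Hence $\lim_{A\to\infty}\liminf_nP(E_n)=1$, and it suffices to prove $O_p$ and $o_p$ statements on $E_n$ for fixed $A$. The constants $c,C$ below depend only on $F$, $G$ and $A$.

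On $E_n$ the function $S=\bar F_n$ is positive, since the likelihood is positive. Define
$$\bar G_n(t)=1-\int_0^t\frac{dH_{0n}}S,\qquad\rho=\frac{\bar H_n}S-\bar G_n,\qquad w_n=\frac{\bar F_n^*}{\bar H_n}\quad(t<T_{(n)}).$$
The function $w_n$ is the reciprocal of the product-limit estimator of $\bar G$. It starts at 1, increases only at censored observations, and satisfies $w_n\le C/\bar G$ on $E_n$. Almost surely it has no jump in common with $H_{1n}$, and $dF_n^*=w_n\,dH_{1n}$.

The first lemma restates Corollary 1 of Huang and Zhang (1994) and an identity from the proof of their Proposition 1. We include a short proof that allows ties among the censored observations.

**LEMMA 1.** *On $E_n$ we have $\rho\ge0$ on $[0,s_m]$, $\rho(s_k)=0$ for all $k$, and $S\ge\bar F(\tau)/2$. For $t\le s_m$,*
$$d\rho=\frac{\bar H_nf_n}{S^2}\,dt-\frac{dH_{1n}}S,\qquad d(S\rho)=f_n\bar G_n\,dt-dH_{1n}, \tag{3.2}$$
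$$F_n^*(t)-F_n(t)=S(t)\Big\{\int_0^t\rho\,dw_n-\rho(t)w_n(t)\Big\}. \tag{3.3}$$

PROOF. The function $f_n(s)\{1+\epsilon I(s\le t)-\epsilon F_n(t)\}$ is a decreasing subdensity for small $\epsilon>0$, and for small $|\epsilon|$ if $t$ is a knot. The derivative of its log-likelihood at $\epsilon=0$ is
$$n\Big\{H_n(t)-F_n(t)-S(t)\int_0^t\frac{dH_{0n}}S\Big\}=-nS(t)\rho(t).$$
This proves the assertions on $\rho$. Differentiation gives (3.2) and $d(\bar F_n^*/S)=w_n\,d\rho$. Integrating the last relation by parts gives (3.3). At $t=s_m$, (3.3) shows that $S(s_m)\ge\bar F_n^*(s_m)$. □

We need a bound on $\rho$ that shrinks as $t$ approaches $\tau$. Let
$$\theta(t)=t+\bar F(t)/f(t)$$
be the point where the tangent to $F$ at $t$ reaches height one. It is nondecreasing, since for $s<t$ we have $\bar F(s)\le\bar F(t)+f(s)(t-s)$ and $f(s)\ge f(t)$.

**LEMMA 2.** *On $E_n$, for every block $(a,b]$ and $a\le t\le b$,*
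$$\rho(t)+\frac{f_n(b)}{H_1(a,b]}\int_a^t\!\int_t^b\{\theta(y)-\theta(x)\}\,dH_1(y)\,dH_1(x)\le C\Big\{\omega[t,b]+\frac{R(t)}{R(a)}\,\omega[a,t]\Big\}. \tag{3.4}$$
*In particular, $\rho(t)\le C\min\{\omega[a,b],\Gamma(R(t))\}$.*

PROOF. On the block, $s+S(s)/f_n(s)$ equals a constant $\hat\theta$, and $f_n/S-\lambda=\lambda(f_n/S)(\theta-\hat\theta)$. With $d\nu=\bar H_n\lambda S^{-2}ds$, the first equation in (3.2) becomes
$$d\rho=f_n(b)(\theta-\hat\theta)\,d\nu-dZ_n/S.$$
Put $q=\nu(t,b]/\nu(a,b]$. Since $\rho(a)=\rho(b)=0$, we have $\rho(t)=q\int_a^td\rho-(1-q)\int_t^bd\rho$. The constant $\hat\theta$ cancels in this combination, leaving
$$\rho(t)+\frac{f_n(b)}{\nu(a,b]}\int_a^t\!\int_t^b\{\theta(y)-\theta(x)\}\,d\nu(y)\,d\nu(x)=(1-q)\int_t^b\frac{dZ_n}S-q\int_a^t\frac{dZ_n}S.$$
On $E_n$ we have $c\,dH_1\le d\nu\le C\,dH_1$ on $[0,s_m]$. Thus
$$q\le C\,\frac{R(t)-R(b)}{R(a)-R(b)}\le C\,\frac{R(t)}{R(a)}.$$
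Since $1/S$ is monotone and bounded, integration by parts gives $|\int_x^ydZ_n/S|\le C\omega[x,y]$. This proves (3.4). The last assertion follows because the double integral is nonnegative. □

## 4. Rates of uniform convergence

Write $\Delta=\|F_n-F\|$.

PROOF OF THEOREM 1. (*Upper bound.*) Work on $E_n$ and let $t\le s_m$. For $0<y<w_n(t)$, put $t_y=\inf\{s\ge0:w_n(s)>y\}\le t$. Then $1/\bar G(t_y)>y/C$, and so
$$1/(An)\le R(t)\le R(t_y)\le p(y/C).$$
By (3.3),
$$F_n^*(t)-F_n(t)=S(t)\int_0^{w_n(t)}\{\rho(t_y)-\rho(t)\}\,dy. \tag{4.1}$$
Differentiating $\bar F_n^*/\bar F$ gives the usual martingale representation, valid for all $t<T_{(n)}$:
$$F_n^*(t)-F(t)=\bar F(t)\int_0^t\frac{w_n(s-)}{\bar F(s)}\,dZ_n(s)=\bar F(t)\int_0^{w_n(t)}\!\int_{t_y}^t\frac{dZ_n}{\bar F}\,dy. \tag{4.2}$$
In both formulas the integrand with respect to $y$ is at most $C\Gamma(R(t_y))$ in absolute value. Hence
$$\sup_{t\le s_m}|F_n(t)-F(t)|\le C\int_0^\infty\Gamma(p(y))\,I\{Anp(y)\ge1\}\,dy.$$
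By (3.1) and (2.2), the right side has expectation at most $C\int_0^\infty\min\{p,\sqrt{p/n}\}\,dy\le Cr_n$. The interval $(s_m,\tau]$ is covered by
$$E\{F(\tau)-F(s_m)\}=\int_0^\tau(1-R)^n\,dF\le r_n.$$
This proves the upper bound. For fixed $t<\tau$, the same formulas give
$$|F_n(t)-F(t)|\le C\Gamma(1)/\bar G(t)=O_p(n^{-1/2}) \tag{4.3}$$
on $E_n\cap\{t\le s_m\}$, in agreement with Lemma 1 of Huang and Zhang (1994).

(*Lower bound.*) The set $\{t\le\tau:f_n(t)<f(\tau)\}$ is an interval, and $f\ge f(\tau)$ on it. Therefore
$$\int_0^\tau(f(\tau)-f_n)_+\,dt\le2\Delta. \tag{4.4}$$
Let $I_n'=\{t<\tau:2R(t)<\sup_{I_n}R\}$, the right half of $I_n$ in $H_1$-measure. The function $\varepsilon_n/\bar G$ is nondecreasing, and $f$ is bounded on $I_n'$ uniformly in $n$. So
$$\int_{I_n'}\varepsilon_n\,dt\ge c\int_{I_n'}\varepsilon_n\,dF\ge c\,r_n^0/2. \tag{4.5}$$
We construct events $\mathcal B_t$, $t\in I_n'$, with $P(\mathcal B_t)\ge c_0>0$, where $c_0$ does not depend on $n$, $t$ or $A$, such that
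$$f_n(t)\le f(\tau)(1-\varepsilon_n(t))+C\Delta\quad\text{on }E_n\cap\mathcal B_t. \tag{4.6}$$

Write $R=R(t)$ and $\varepsilon=\varepsilon_n(t)$, and let $N>1$ be a constant chosen below. If $nR\le N$, take $\mathcal B_t=\{s_m<t\}$. On this event $f_n(t)=0$, and its probability is $(1-R)^n\ge4^{-N}$ because $R\le1/2$.

If $nR>N$, choose $x$ with $R(x)=2R$. Then $x\in I_n$, so $f(x)\le f(\tau)+\varepsilon$. Put
$$U(s)=\int_x^s\frac{dZ_n}{\bar F},\qquad D(s)=\int_x^s\frac{\bar H_n}{\bar F^2}\,du,$$
and fix the constants $C_0=4/\{f(\tau)\bar F(\tau)\}$ and $\kappa=C_0(1+f(\tau))$. Define
$$\mathcal B_t=\Big\{U(t)\le-2\kappa\sqrt{R/n},\quad\sup_{t\le s\le\tau}\{U(s)-U(t)\}\le\kappa\sqrt{R/n},\quad D(\tau)\le C_0R\Big\}.$$

To verify (4.6) we may assume $t\le s_m$. Let $b$ be the first knot at or after $t$. We have $\rho(b)-\rho(x)\le0$, and $f_n\ge f_n(t)$ on $(x,b]$. Both $S/\bar F$ and $\bar F/S$ are at most $1+C\Delta$. Thus (3.2) gives
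$$f_n(t)D(b)\le(1+C\Delta)\int_x^b\frac{dH_{1n}}{\bar F}\le(1+C\Delta)\{f(x)D(b)+U(b)\}.$$
On $\mathcal B_t$ we have $U(b)/D(b)\le-\kappa\varepsilon/C_0=-(1+f(\tau))\varepsilon$, and (4.6) follows.

We now bound $P(\mathcal B_t)$. The variable $U(t)$ is an average of iid, centered, uniformly bounded variables with variance $\int_x^tdH_1/\bar F^2\ge R$. By the Berry–Esseen theorem, the first requirement has probability at least $\Phi(-2\kappa)-O(N^{-1/2})$, where $\Phi$ is the standard normal distribution function.

By Chebyshev's inequality, $P\{\bar H_n(t)>2\bar H(t)\}\le1/N$. Outside this event, the conditional variance of $U(\tau)-U(t)$ given $\mathcal F_t$ is at most $2R/\{n\bar F(\tau)^2\}$. Since $\kappa\bar F(\tau)\ge4$, the maximal inequality shows that the second requirement then has conditional probability at least $1/2$.

Finally, $D(\tau)$ is an average of iid, nonnegative, uniformly bounded variables with mean at most $C_0R/2$. So the third requirement fails with probability $O(1/N)$. Altogether $P(\mathcal B_t)\ge\frac12\Phi(-2\kappa)-O(N^{-1/2})$, with constants free of $A$. We fix $N$ so that this is positive.

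The ratio $\int_{I_n'}\varepsilon_nI(\mathcal B_t)\,dt\big/\int_{I_n'}\varepsilon_n\,dt$ lies in $[0,1]$ and has mean at least $c_0$. It is therefore at least $c_0/2$ with probability at least $c_0/2$. Choose $A$ with $\limsup P(E_n^c)\le c_0/4$. Then (4.4)–(4.6) give $\liminf P\{\Delta\ge cr_n^0\}\ge c_0/4$.

If $f$ is constant near $\tau$, then $I_n$ contains a fixed left neighborhood of $\tau$. Hence $r_n^0\ge cn^{-1/2}$ and $r_n-r_n^0\le Cn^{-1/2}$, which proves the last assertion. □

PROOF OF THEOREM 2. Sufficiency in (i) is the upper bound of Theorem 1. Necessity is its lower bound for the uniform distribution on $[0,2\tau]$.

For (ii), note that $F$ is within $\Delta=o_p(1)$ of a linear function on each block. By strict concavity, the largest block length tends to zero in probability. The process
$$\sqrt nZ_n=\sqrt n(H_{1n}-H_1)+\int_0^{\cdot}\sqrt n(H_n-H)\lambda\,ds$$
is asymptotically equicontinuous on $[0,\tau]$. Lemma 2 therefore gives $\sup_{[0,s_m]}\rho=o_p(n^{-1/2})$. By (4.1), for every $L>0$,
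$$\|F_n-F_n^*\|\le CL\sup_{[0,s_m]}\rho+C\int_L^\infty\Gamma(p(y))\,dy.$$
The last term has expectation at most $Cn^{-1/2}\int_L^\infty\sqrt{p(y)}\,dy$. Let $n\to\infty$ and then $L\to\infty$. □

## 5. Asymptotic distribution at the end of follow-up

The following two lemmas are proved in the Appendix. Let $B$ be a standard Brownian motion and $K$ its LCM on $[0,\infty)$.

**LEMMA 3.** *Under (2.1) and (2.5), the process*
$$\sqrt{n/\log n}\,(F_n^*-F)\big(\tau(1-n^{-z})\big),\qquad0\le z\le1/2,$$
*converges weakly to $\sqrt VB(z)$. The oscillation of $F_n^*-F$ on $[\tau(1-n^{-1/2}),\tau]$ is $O_p(n^{-1/2})$.*

**LEMMA 4.** *As $L\to\infty$,*
$$(\log L)^{-1/2}\Big\{\int_1^Lv^{-1/2}\,dK(v)-\frac4{3\sqrt{2\pi}}\log L\Big\}\to_{\mathcal D}N(0,\sigma^2).$$

PROOF OF THEOREM 3. The assertions about $F_n^*$ and $MF_n^*$ follow from Lemma 3 and Marshall's lemma. The assumptions give
$$R(\tau-u)=\tfrac12f(\tau)gu^2(1+O(u)). \tag{5.1}$$
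Thus $\tau-s_m$ is of exact order $n^{-1/2}$ in probability, and $\Delta=O_p(n^{-1/2}\log n)$ by Theorem 1. Set
$$x_n=\tau-n^{-1/4},\qquad y_n=\tau-n^{-1/4}\log n,\qquad l_n=(\log n)/n.$$
We show that little mass is lost before $x_n$, and that after $x_n$ the NPMLE is governed by the majorant of a Poisson process.

*Step 1.* [*The interval $[0,x_n]$.*] Let $t_1=(t_0+\tau)/2$. With probability tending to one there is a knot in $[t_0,t_1]$, because $F$ is not linear there. By concavity, $f_n(x_n)\ge f(\tau)-2\Delta n^{1/4}$, which exceeds $f(\tau)/2$ with probability tending to one. We work on these events and on $E_n$.

Let $(a,b]$ be a block with $t_0\le a<x_n$, and put $u=\tau-a$ and $d=b-a$. On $[t_0,\tau]$ we have $\theta'=-\bar Ff'/f^2\ge c$ and $dH_1\asymp(\tau-s)\,ds$. Apply (3.4) at the midpoint of the block, keeping only $x$ in its first quarter and $y$ in its third. This gives
$$ud^2\le C\omega[a,b]. \tag{5.2}$$

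First take the block containing $x_n$, and call its left endpoint $a_n$. Either $u\le2n^{-1/4}$ or $d\ge u/2$. In the second case,
$$u^3\le C\Omega(R(a_n))\le Cu^2\,\Gamma(R(x_n))/R(x_n).$$
By (3.1), in both cases
$$\tau-a_n=O_p(n^{-1/4}). \tag{5.3}$$

Next, on $E_n$ and outside an event of probability tending to zero,
$$\omega[a,b]\le C\big\{(H_1(a,b]\,l_n)^{1/2}+l_n\big\}\quad\text{for all }0\le a<b\le\tau. \tag{5.4}$$
Indeed, $Z_n(b)-Z_n(a)$ is an average of iid, centered, uniformly bounded variables with variance $H_1(a,b]$. Bernstein's inequality and a union bound control the increments on a grid of $H_1$-mesh $1/n$. The monotonicity of $Z_n+AH_1$ on $E_n$ extends the bound between grid points.

From (5.2) and (5.4) we get $d\le C(l_n/u)^{1/3}$ and $\omega[a,b]\le Cu^{1/3}l_n^{2/3}$. For blocks with $a<y_n$, this implies $d=o(u)$ uniformly. By Lemma 2,
$$\rho(t)\le C(\tau-t)^{1/3}l_n^{2/3},\qquad t_1\le t\le y_n. \tag{5.5}$$

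For any partition of $[0,x_n]$ into intervals $J$, both $\int_0^{x_n}\rho\,dw_n$ and $\sup_{[0,x_n]}\rho w_n$ are at most $\sum_J\sup_J\rho\,\sup_Jw_n$. Take $[0,t_1]$ as one piece, and divide $[t_1,y_n]$ and $[y_n,x_n]$ dyadically in $\tau-t$.

The first piece contributes $O_p(n^{-1/2})$. By (5.5) and $w_n(t)\le C/(\tau-t)$, the pieces of $[t_1,y_n]$ contribute at most $C\{l_n/(\tau-y_n)\}^{2/3}=Cn^{-1/2}$ in total. Each of the $O(\log\log n)$ remaining pieces contributes at most $C\Gamma(Cu^2)/u$, where $u$ is its distance from $\tau$, and this has mean $O(n^{-1/2})$. By (3.3),
$$\sup_{t\le x_n}|F_n(t)-F_n^*(t)|=O_p(n^{-1/2}\log\log n). \tag{5.6}$$

*Step 2.* [*The interval $[x_n,\tau]$.*] Doob's inequality for the martingale $\bar H_n/\bar H$ gives $\sup_{t\le s_m}|\bar H_n/\bar H-1|=O_p(n^{-1/4})$. By (3.2) and (c),
$$\rho(t)\le\int_t^{s_m}dH_{1n}/S\le CR(t).$$
Insert these bounds in $\bar G_n=\bar H_n/S-\rho$. Using (5.3) and the bound on $\Delta$, we obtain
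$$f(\tau)\bar G_n=\{1+O_p(n^{-1/4})\}f\bar G\quad\text{uniformly on }[a_n,s_m]. \tag{5.7}$$

The second equation in (3.2) shows that $\int_{a_n}^tf_n\bar G_n\,ds\ge H_{1n}(a_n,t]$, with equality at the knots. Hence, for $a_n<t\le s_m$,
$$f_n(t)=\inf_{a_n\le x<t}\ \sup_{t\le y\le s_m}\frac{H_{1n}(x,y]}{\int_x^y\bar G_n\,ds}.$$
The two inequalities that make up this formula follow by taking $x$, respectively $y$, at an end of the block containing $t$. Define $\pi_n(t)$ by the same formula with denominator $H_1(x,y]$, and put $\pi_n=0$ after $s_m$. By (5.7), $f_n=\{1+O_p(n^{-1/4})\}f(\tau)\pi_n$ uniformly.

Now reverse time by setting $v=nR(t)$. Put
$$N_n(v)=\#\{i:\delta_i=1,\ nR(T_i)<v\},\qquad v_n=nR(x_n),\qquad v_n'=nR(a_n).$$
Let $L_n$ be the LCM of $v-N_n(v)$ on $[0,v_n']$. The min–max formula for the slope of an LCM gives $1-\pi_n(t)=L_n'(nR(t))$ for almost every $t\in(a_n,\tau)$. On $[x_n,\tau]$, (2.5) and (5.1) give
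$$f(\tau)\,|dt|=\{1+O(n^{-1/4})\}\sqrt{V/(2n)}\;v^{-1/2}\,dv.$$
Both $\int_{x_n}^\tau f_n\,dt$ and $\int_{x_n}^\tau f\,dt$ are $O_p(n^{-1/4})$. So the relative errors above contribute $O_p(n^{-1/2})$, and
$$\int_{x_n}^\tau(f_n-f)\,dt=-\sqrt{\frac V{2n}}\int_0^{v_n}v^{-1/2}\,dL_n(v)+O_p(n^{-1/2}). \tag{5.8}$$

*Step 3.* [*Brownian approximation.*] Given $\mathcal F_{y_n}$, the points of $N_n$ in $[0,nR(y_n)]$ are iid uniform. Their number is binomial with parameters $n\bar H_n(y_n)$ and $R(y_n)/\bar H(y_n)$. The total variation distance from this conditional law to that of a unit Poisson process is at most
$$\frac{R(y_n)}{\bar H(y_n)}+\sqrt{nR(y_n)}\,\Big|\frac{\bar H_n(y_n)}{\bar H(y_n)}-1\Big|.$$
Its expectation tends to zero, because $R(y_n)/\bar H(y_n)\to0$. On an enlarged probability space, $N_n$ therefore agrees on this interval, with probability tending to one, with a unit Poisson process $\Pi$ independent of $\mathcal F_{y_n}$. By (5.3), the interval contains $[0,v_n']$ with probability tending to one.

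The approximation of Komlós, Major and Tusnády (1975) supplies a Brownian motion $B$ with $v-\Pi(v)-B(v)=O(\log v)$ almost surely. We take $(\Pi,B)$ independent of $\mathcal F_{y_n}$, with a law not depending on $n$. Then
$$\xi=\sup_{v\ge0}(1+v)^{-1/4}|v-\Pi(v)-B(v)|=O_p(1).$$
Let $K_v$ be the LCM of $B$ on $[0,v]$. Since $(1+v)^{1/4}$ is concave, $|L_n(v)-K_{v_n'}(v)|\le\xi(1+v)^{1/4}$. Integration by parts gives
$$\int_1^{v_n}v^{-1/2}\,d(L_n-K_{v_n'})=O_p(1).$$
On $[0,1]$ we have $1-\Pi(2)\le L_n'\le1$, so this part of the integral in (5.8) is also $O_p(1)$.

On $(0,v_n)$ the slopes are ordered: $K_{v_n}'\le K_{v_n'}'\le K'$. The variable $\int_0^{v_n}v^{-1/2}\,d(K-K_{v_n})$ is finite, because the two majorants agree near zero. By Brownian scaling its law does not depend on $n$. Thus (5.8) becomes
$$\int_{x_n}^\tau(f_n-f)\,dt=-\sqrt{\frac V{2n}}\int_1^{v_n}v^{-1/2}\,dK(v)+O_p(n^{-1/2}). \tag{5.9}$$

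*Step 4.* [*Conclusion.*] In Lemma 3, both $x_n$ and $y_n$ correspond to $z\to1/4$. By (5.6) and (5.9),
$$\sqrt n\,(F_n-F)(\tau)=\sqrt n\,(F_n^*-F)(y_n)-\sqrt{V/2}\int_1^{v_n}v^{-1/2}\,dK(v)+o_p(\sqrt{\log n}).$$
The two main terms are independent. The first, divided by $\sqrt{\log n}$, tends to $N(0,V/4)$. Since $\log v_n=\frac12\log n+O(1)$, Lemma 4 shows that the second is asymptotically normal with mean $-\frac13\sqrt{V/\pi}\log n$ and variance $\frac14V\sigma^2\log n$. This proves (2.6).

By (3.3), $F_n\le F_n^*$ at the knots. Since $F_n-F$ is convex on each block and decreasing after $s_m$, it is at most $\|F_n^*-F\|$ on $[0,\tau]$. In the other direction, (3.3) gives, for $x_n\le t\le\tau$,
$$(F_n^*-F_n)(t)\le\frac{S(x_n)}{S(\tau)}(F_n^*-F_n)(\tau),$$
and $S(x_n)/S(\tau)\to_p1$. Together with (5.6), (2.6) and Lemma 3, these bounds give (2.7). □

PROOF OF PROPOSITION 1. The first statement is (4.3). For the second, put $h=F_n^*-F$ and $h^*=\sup_{[0,\tau]}h$. Since $F$ is linear, $MF_n^*-F$ is the LCM $Mh$ of $h$ on $[0,\tau]$. Let $\tau'=\tau(1-1/\log n)$ and $e=\sup_{[0,\tau']}|h|$. By Lemma 3, $e=o_p(\sqrt{\log n/n})$. For large $n$,
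$$(t/\tau)h^*-2e\le Mh(t)\le(t/\tau')h^*+e.$$
The upper bound holds because its right side is a linear majorant of $h$. The lower bound follows from $Mh(t)\ge-e$ if $h^*\le e$, and otherwise from chords through the origin. By Lemma 3, $\sqrt{n/\log n}\,h^*$ tends in law to $\sqrt V\sup_{z\le1/2}B(z)$, which is distributed as $|N(0,V/2)|$. □

## APPENDIX

PROOF OF LEMMA 3. Put $\tau_n=\tau(1-n^{-1/2})$. Since $n\bar H(\tau_n)\to\infty$, Doob's inequality gives $\bar H_n/\bar H\to_p1$ uniformly on $[0,\tau_n]$. By consistency of $F_n^*$, the same holds for $w_n\bar G$.

Multiply the martingale $\int w_n(s-)\,dZ_n/\bar F$ in (4.2) by $\sqrt{n/\log n}$, and stop it when $w_n\bar G$ first exceeds 2 or the risk set is empty. With probability tending to one, this does not happen on $[0,\tau_n]$. The jumps on that interval are $O((\log n)^{-1/2})$. The predictable variation at $t=\tau(1-n^{-z})$ is
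$$\frac{1+o_p(1)}{\log n}\int_0^t\frac{dF}{\bar F^2\bar G}\to_p\frac{Vz}{\bar F(\tau)^2}.$$
The martingale central limit theorem [Rebolledo (1980)] gives convergence to $\sqrt VB/\bar F(\tau)$. The remaining factor $\bar F(t)$ in (4.2) is bounded, and tends to $\bar F(\tau)$ uniformly for $z$ bounded away from zero. This proves the first statement.

There are $O_p(1)$ uncensored observations after $\tau_n$. On $E_n$, each carries product-limit mass at most $C/\{n\bar G(s_m)\}=O(n^{-1/2})$. Also $F(\tau)-F(\tau_n)=O(n^{-1/2})$. This proves the second statement. □

PROOF OF LEMMA 4. Let $\eta(a)$ be the last maximizer of $B(v)-v/a$. Groeneboom (1983, Section 2) proved that $\eta$ is a pure jump process whose jump times form a Poisson process with intensity $da/a$. The jump at $a$ is $a^2$ times an independent $\chi_1^2$ variable. Moreover, $\sqrt{\eta(1)}$ has density $4\{\Phi'(x)-x\bar\Phi(x)\}$ on $(0,\infty)$.

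Since $K'(v)=\int_0^\infty I\{v<\eta(a)\}a^{-2}\,da$ almost everywhere,
$$\int_1^Lv^{-1/2}\,dK(v)=2\int_0^\infty\big(\sqrt{\eta(a)\wedge L}-1\big)_+\frac{da}{a^2}.$$
The positive part is at most $\eta(a)$ for $a<1$, and at most $\sqrt L$ for $a>\sqrt L$. In between, it differs from $\sqrt{\eta(a)}$ by at most $1+\eta(a)/\sqrt L$. As $E\eta(a)=a^2/2$, it follows that
$$\int_1^Lv^{-1/2}\,dK(v)=2\int_0^{\frac12\log L}\zeta_t\,dt+O_p(1),\qquad\zeta_t=e^{-t}\sqrt{\eta(e^t)}. \tag{A.1}$$

We have $\zeta_t^2=\sum_{u_i\le t}e^{-2(t-u_i)}Q_i$, where $(u_i)$ is a unit Poisson process on the line and the $Q_i$ are independent $\chi_1^2$ variables. So $\zeta$ is stationary. Deleting the points before $t-j$ changes $\zeta_t$ by at most $e^{-j}$ in $L_2$. The central limit theorem for functions of an iid sequence with summable $L_2$ approximation errors [Billingsley (1968), Theorem 21.1] therefore applies to the variables $\int_k^{k+1}\zeta_t\,dt$. Hence (A.1) is asymptotically normal with mean $E\zeta_0\log L$ and variance $s^2\log L$, where
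$$s^2=4\int_0^\infty\operatorname{Cov}(\zeta_0,\zeta_t)\,dt.$$

It remains to compute the constants. Put $r=\sqrt{1+z^2}$ and $\psi(z)=1+r$. The density of $\zeta_0$ gives
$$E\zeta_0=\frac4{3\sqrt{2\pi}},\qquad Ee^{-z^2\zeta_0^2/2}=\frac2{\psi(z)},\qquad E\zeta_0e^{-z^2\zeta_0^2/2}=\frac4{\sqrt{2\pi}}\,\frac{z-\arctan z}{z^3}.$$
The variable $\zeta_t^2-e^{-2t}\zeta_0^2$ is independent of $\zeta_0$. By stationarity, with $z=ye^{-t}$,
$$E\{e^{-y^2\zeta_t^2/2}\mid\zeta_0\}=e^{-z^2\zeta_0^2/2}\,\psi(z)/\psi(y).$$
We also have the elementary identities
$$\zeta_t=\sqrt{\frac2\pi}\int_0^\infty\frac{1-e^{-y^2\zeta_t^2/2}}{y^2}\,dy,\qquad\int_z^\infty\frac{dy}{y^2\psi(y)}=\frac{r^3-1-z^3}{3z^3}.$$
Insert the first in the covariance, change variables from $t$ to $z$, and use the second. The integrand is nonnegative, so Tonelli's theorem gives
$$s^2=\frac{16}{3\pi}\int_0^\infty\frac{r^3-1-z^3}{z^4}\Big\{\frac23-(1+r)\frac{z-\arctan z}{z^3}\Big\}\,dz. \tag{A.2}$$

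Over $(\epsilon,\infty)$, the first term of this integral equals
$$\epsilon^{-1}+\tfrac23\log(2\epsilon)-\tfrac89+o(1).$$
For the second term, note that $(r^3-1-z^3)(1+r)z^{-7}=-P'(z)$, where
$$P(z)=\frac{2+r}{4z^4}-\frac{1+r^3}{3z^3}+\frac{4+r}{8z^2}+\frac13-\frac18\operatorname{arsinh}\frac1z.$$
Integrate by parts. All the resulting integrals are elementary except $\int_0^\infty r^{-2}\operatorname{arsinh}(1/z)\,dz=2\mathcal G$. The term to be subtracted is
$$P(\epsilon)(\epsilon-\arctan\epsilon)+\int_\epsilon^\infty\frac{z^2P(z)}{r^2}\,dz=\frac1\epsilon+\frac23\log\epsilon-\frac{19}{72}+\frac{\mathcal G}4-\frac{\log2}3-\frac\pi6+o(1).$$
The integral in (A.2) is therefore $\log2+\pi/6-\mathcal G/4-5/8$, and $s^2=\sigma^2$. □

## REFERENCES

BILLINGSLEY, P. (1968). *Convergence of Probability Measures.* Wiley, New York.

CHEN, K. and LO, S.-H. (1997). On the rate of uniform convergence of the product-limit estimator: strong and weak laws. *Ann. Statist.* **25** 1050–1087.

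DEL BARRIO, E., GINÉ, E. and MATRÁN, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab.* **27** 1009–1071.

DENBY, L. and VARDI, Y. (1986). The survival curve with decreasing density. *Technometrics* **28** 359–367.

DUROT, C. and LOPUHAÄ, H. P. (2014). A Kiefer–Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. *Electron. J. Stat.* **8** 2479–2513.

GILL, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.* **11** 49–58.

GROENEBOOM, P. (1983). The concave majorant of Brownian motion. *Ann. Probab.* **11** 1016–1027.

GROENEBOOM, P. and PYKE, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.* **11** 328–345.

HUANG, J. and WELLNER, J. A. (1995). Estimation of a monotone density or monotone hazard under random censoring. *Scand. J. Statist.* **22** 3–33.

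HUANG, Y. and ZHANG, C.-H. (1994). Estimating a monotone density from censored observations. *Ann. Statist.* **22** 1256–1274.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent rv's, and the sample df. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

KULIKOV, V. N. and LOPUHAÄ, H. P. (2006). The behavior of the NPMLE of a decreasing density near the boundaries of the support. *Ann. Statist.* **34** 742–768.

LASLETT, G. M. (1982). The survival curve under monotone density constraints with applications to two-dimensional line segment processes. *Biometrika* **69** 153–160.

LOPUHAÄ, H. P. and MUSTA, E. (2018). The distance between a naive cumulative estimator and its least concave majorant. *Statist. Probab. Lett.* **139** 119–128.

MARSHALL, A. W. (1970). Discussion on Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference* (M. L. Puri, ed.) 174–176. Cambridge Univ. Press.

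REBOLLEDO, R. (1980). Central limit theorems for local martingales. *Z. Wahrsch. Verw. Gebiete* **51** 269–286.

SHORACK, G. R. and WELLNER, J. A. (1986). *Empirical Processes with Applications to Statistics.* Wiley, New York.

WANG, J.-G. (1987). A note on the uniform consistency of the Kaplan–Meier estimator. *Ann. Statist.* **15** 1313–1316.

WOODROOFE, M. and SUN, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is nonincreasing. *Statist. Sinica* **3** 501–515.

YING, Z. (1989). A note on the asymptotic properties of the product-limit estimator on the whole line. *Statist. Probab. Lett.* **7** 311–314.

YUEN, T. P. and MUSTA, E. (2024). Testing for sufficient follow-up in survival data with a cure fraction. arXiv:2403.16832.
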